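# Positive Queries over Numerical Nulls: A Dichotomy for Linear Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Console, Libkin and Peterfreund model missing numbers as marked nulls with independent distributions, and answer a query by the probability that its output meets given intervals. They show that this probability is #P-hard for particular queries and can be estimated by sampling. We classify all positive queries with linear arithmetic: unions of select-project-join queries with arbitrary self-joins and linear comparisons, without difference or aggregation. The distributions are part of the input and are histograms, that is, mixtures of point masses and uniform intervals. For every such query, the probability that some answer lies in the intervals is either computable to $m$ bits in time polynomial in the input and $m$, or #P-hard already for distributions of finite support. Two combinatorial conditions mark the boundary. If queries may multiply attributes, the dichotomy for finite supports fails in the bit model, assuming the Exponential Time Hypothesis.

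## 1 Introduction

Certain and possible answers say little about queries over missing numbers. Console, Libkin and Peterfreund [9] therefore treat each marked null as a random variable and ask how likely the output is to contain tuples in given intervals. They exhibit select-project-join queries for which this is #P-hard, and turn to sampling. Sampling has additive error, and its cost is exponential in the number of correct digits. It is natural to ask which queries can do without it.

Consider two queries over unary relations:

```
q1:  SELECT 1 FROM R, S, T WHERE R.A + S.A < T.A
q2:  SELECT 1 FROM R, S    WHERE R.A - 1 < S.A AND S.A < R.A + 1
```

The first turns out to be tractable, and the second is #P-hard. The goal of this paper is to draw this line for the whole positive fragment with linear arithmetic.

Existing classifications do not reach such queries. The dichotomy of Dalvi and Suciu [11] concerns unions of conjunctive queries without comparisons, over tuple-independent databases. Olteanu and Huang [14] identify tractable queries with inequalities in that model. For marked nulls, the closest work is by Arenas, Barceló and Monet [1]. They classify conjunctive queries without self-joins, comparisons or arithmetic, when each null is uniform on a finite list. Dichotomies for counting constraint satisfaction [5, 6] fix a finite domain, whereas here the set of values grows with the input and may be a continuum.

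We prove that every positive query with linear arithmetic is either tractable or #P-hard over histograms. The quantity classified is the probability of at least one answer in intervals with constant endpoints. A query is tractable when it meets two conditions:

- It is *narrow*: it cannot be triggered at arbitrarily many independent places.
- It is *simple*: each term of its inclusion-exclusion expansion is a constraint problem of a restricted form.

Otherwise it is hard. Our hardness proofs use point masses, so we do not classify inputs in which every null has a density. Discrete values are the first direction that [9] leaves open.

The proof has three main parts.

1. For a narrow query, the exponentially long inclusion-exclusion formula collapses to polynomially many terms.
2. For a query that is also simple, certain mixed differences of high order vanish. This reduces continuous distributions to lattice sums in bounded dimension.
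3. A simple query that is not narrow can count perfect matchings. The difficulty is that a null selects a value rather than a tuple, so independent nulls in one row produce unintended tuples. We construct a constant context that rules out all of them.

Several ideas have precedents. Möbius coefficients govern tractability in [11]. Narrowness generalizes the absence of large induced matchings in a graph, which bounds the number of maximal independent sets [3]. Our use of the $(p,q)$-theorem to obtain short definitions follows Chernikov and Simon [8]. Simplicity combines rectangularity with the decomposition property of Baker and Pixley [2]. Counting with arbitrary unary weights on a fixed domain is studied in [7]. Our last reduction uses a variant of the edge-avoidance problem of [1].

Section 2 gives background, and Section 3 defines the language. Section 4 states the dichotomy, whose two sides occupy Sections 5 and 6. Section 7 treats polynomial arithmetic, and Section 8 concludes. The remaining proofs are in the appendix.

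## 2 Background

### 2.1 Incomplete Databases

Fix a finite schema whose arities lie between $1$ and $r$. A *fact* is an expression $R(a_1,\dots,a_j)$ with real entries. The rows of an *incomplete database* $D$ may also contain marked nulls, in any position and with repetitions. Each null has its own distribution. A random valuation $v$ draws the nulls independently and produces the complete database $v(D)$.

A *histogram* is a finite mixture of point masses and uniform distributions on bounded intervals. Unless stated otherwise, all input numbers are rational and written in binary. Hardness refers to polynomial-time Turing reductions.

### 2.2 Tools

We use Ramsey's theorem, the sunflower lemma, linear programming, and the fact that semialgebraic families have finite VC-dimension. We also use four published results.

**(T1)** [5] Let $H$ be a symmetric $2\times2$ matrix with positive rational entries and nonzero determinant. Computing $\sum_{\sigma:V\to\{1,2\}}\prod_{uv\in E}H_{\sigma(u)\sigma(v)}$ for a graph $(V,E)$ is #P-hard.

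**(T2)** [10] Counting perfect matchings in 3-regular bipartite graphs is #P-hard.

**(T3)** [13] For every $\delta$ there is $g$ such that, for every $p\ge g$, there is $d$ with the following property. Take a finite family of nonempty sets of VC-dimension at most $\delta$. If among any $p$ of its sets some $g$ have a common point, then some $d$ points meet all its sets.

**(T4)** [4, 12] In fixed dimension, one can sum a rational polynomial over the integer points of a rational polytope in time polynomial in their encoding length and the degree. One can also find such a point, if one exists, in polynomial time.

## 3 Query Language: Positive Relational Algebra

A *positive linear query* is a finite union of SELECT-FROM-WHERE blocks. The SELECT list consists of linear expressions. The WHERE clause is a Boolean combination of linear comparisons. Coefficients are rational, and the FROM list is unrestricted. This covers the algebra of [9] without difference and aggregation, with function application restricted to linear functions. We write $k$ for the maximum length of a FROM list.

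An *interval tuple* $\bar a$ gives an interval, with constant or infinite endpoints, for each output column. For fixed $q$ and $\bar a$, a set of facts is *silent* if $q$ returns no tuple within $\bar a$ on it. Multiplicities do not affect this notion. Subsets of silent sets are silent, and silence is *local*: a set is silent exactly when all its subsets of size at most $k$ are.

By the *comparisons of $q$* we mean those in its WHERE clauses, together with those between its outputs and the endpoints of $\bar a$.

## 4 Query Answering

We study the problem called Likelihood$[q,>,0]$ in [9], over histograms.

> **Likelihood**$[q]$
>
> **Input:** A database $D$ whose nulls have histograms, an interval tuple $\bar a$, and $m$ in unary.
>
> **Problem:** Compute, within $2^{-m}$, the probability that $q(v(D))$ has a tuple within $\bar a$.

If all supports are finite, this probability has a known denominator of polynomial length. The problem is then equivalent to exact computation. We work throughout with the complementary probability, that $v(D)$ is silent.

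### 4.1 Envelopes

Fix $\bar a$ and a finite set $A\subset\mathbb R$. Let $F(A)$ be the set of all facts over $A$. Put $s(K)=1$ if $K$ is silent and $s(K)=0$ otherwise. For $M\subseteq F(A)$, define

$$c(M)=\sum_{M\subseteq K\subseteq F(A)}(-1)^{|K\setminus M|}s(K).$$

Möbius inversion gives

$$s(K)=\sum_{M\supseteq K}c(M).\tag{1}$$

We call $M$ an *envelope* if $c(M)\neq0$. Envelopes are silent, and every maximal silent subset of $F(A)$ is an envelope. If $A$ contains all constants and supports of $D$, then

$$P\big(v(D)\text{ is silent}\big)=\sum_M c(M)\,Z_M(D),\qquad Z_M(D):=P\big(v(D)\subseteq M\big).\tag{2}$$

### 4.2 The Dichotomy

The first condition controls the individual terms of (2). A relation on $A$ is *definable* in $M$ if it is the answer of a conjunctive query over $M$ that may also use every subset of $A$ as a unary predicate. A binary relation is *rectangular* if, whenever it contains $(a,b)$, $(a,b')$ and $(a',b)$, it contains $(a',b')$.

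**Definition 1.** A set $M\subseteq F(A)$ is *simple* if

1. every definable binary relation is rectangular, and
2. every definable relation of arity at least three is the join of its binary projections.

A query is *simple* if all its envelopes, for all $A$ and $\bar a$, are simple.

The second condition controls the number of terms.

**Definition 2.** A *conflict matching* of size $\ell$ consists of sets $B_1,W_1,\dots,B_\ell,W_\ell$, each of at most $k$ facts, such that

- no $B_j\cup W_j$ is silent, and
- every union that takes one of $B_j,W_j$ for each $j$ is silent.

A query is *narrow* if the size of its conflict matchings is bounded, uniformly in $\bar a$.

Both definitions allow real entries and real endpoints.

**Theorem 3.** *Let $q$ be a positive linear query. If $q$ is narrow and simple, then Likelihood$[q]$ is solvable in polynomial time. Otherwise it is #P-hard, even when all distributions have finite support.*

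**Example 4.** Over unary relations every query is simple.

The query $q_1$ is narrow. In a conflict matching, each $B_j\cup W_j$ contains a triple with $x+y-z<0$, split between $B_j$ and $W_j$ in one of six ways. If two triples are split alike, exchanging their $W$-parts preserves the sum of the two values of $x+y-z$. One of the new triples then satisfies the query, which is forbidden.

The query $q_2$ is not narrow: take $B_j=\{R(3j)\}$ and $W_j=\{S(3j)\}$.

The Boolean query $R(x,y),\,x<y$ is narrow but not simple, since its envelope $\{x\ge y\}$ is not rectangular.

The self-join $R(x,y),R(x',y'),\,x-y\ne x'-y'$ is tractable. Its conflict matchings have size at most one, and its nonempty envelopes are the partial bijections $x-y=t$.

## 5 Tractable Queries

### 5.1 Finite Supports

For a set $P$ of fewer than $k$ facts, the *test* $P$ asks of a fact $f$ whether $P\cup\{f\}$ is silent.

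**Lemma 5.** *If $q$ is narrow, there is a constant $d$ such that every envelope $M\subseteq F(A)$ is a Boolean combination of at most $d$ tests $P\subseteq F(A)$.*

**Lemma 6.** *Given a simple $M\subseteq F(A)$ and a database $D$ with constants and supports in $A$, one can compute $Z_M(D)$ in time polynomial in $|A|$ and the size of $D$.*

**Proposition 7.** *If $q$ is narrow and simple, then Likelihood$[q]$ can be computed exactly in polynomial time on inputs with finite supports.*

*Proof.* Let $A$ contain the constants and supports. Lemma 5 gives a list of polynomially many sets that includes all envelopes. By (1), their coefficients satisfy $c(M)=s(M)-\sum_{N\supsetneq M}c(N)$, where $N$ ranges over the list. Compute these in order of decreasing size. Then evaluate (2), applying Lemma 6 to the sets with nonzero coefficient. ∎

### 5.2 Histograms

Replacing intervals by grids does not suffice, because $m$ bits require exponentially many grid points. We instead write each grid distribution as a small discrete part plus a sum of differences between adjacent points. We arrange this so that all terms involving more than a constant number of differences vanish. The surviving terms are summed by (T4).

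**Theorem 8.** *If a positive linear query $q$ is narrow and simple, then Likelihood$[q]$ is solvable in polynomial time over histograms.*

## 6 Hard Queries

Adding constant facts to the database isolates any one term of (2), so a single bad envelope causes hardness.

**Proposition 9.** *If a positive linear query $q$ is not simple, then Likelihood$[q]$ is #P-hard on inputs with finite supports.*

In the remaining case every term of (2) is easy, and hardness must come from their number. We arrange a large conflict matching along a linear order and add a context that removes all interaction between disjoint pieces. Simplicity then yields two rows whose nulls are forced to act together. Copies of these rows choose edges of a graph.

**Theorem 10.** *If a positive linear query $q$ is simple but not narrow, then Likelihood$[q]$ is #P-hard on inputs with finite supports.*

Theorem 3 follows from Theorem 8, Proposition 9 and Theorem 10.

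## 7 Polynomial Arithmetic

With multiplication, large conflict matchings may exist only on numbers too long to write down. Let $q_*$ be the Boolean query

$$R(x),\ S(y),\ 2<x<y<x^2.$$

**Proposition 11.** *On inputs of length $N$ with finite supports, Likelihood$[q_*]$ is solvable in time $N^{O(\log N)}$. Assuming the Exponential Time Hypothesis, this restricted problem is neither solvable in polynomial time nor #P-hard.*

On the real RAM, which [9] uses for its algorithms, the criterion survives with nonuniform reductions.

**Theorem 12.** *Let $q$ be a positive query with polynomial expressions, and consider inputs with finite supports on the real RAM. If $q$ is narrow and simple, its likelihood can be computed exactly in polynomial time. Otherwise exact computation is #P-hard under polynomial-time reductions that receive, for inputs of size $n$, a list of $O(n)$ reals depending only on $n$.*

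## 8 Conclusion

We classified the likelihood of a nonempty answer for all positive linear queries over histograms. We have not shown that the criterion is decidable. Nor does the theorem cover difference, aggregation, or thresholds on the number of answers. The classification for inputs without point masses also remains open, and it will differ: the query $R(x),S(x)$ is hard here but easy when all nulls have densities.

## A Proofs of Section 5

### A.1 Proof of Lemma 5

Fix $A$, $\bar a$ and an envelope $M$.

**Claim 1.** *For every nonempty $B\subseteq F(A)\setminus M$ there is a silent $N\supseteq M$ with the following property. Every $b\in B$ belongs to an inclusion-minimal set $e\subseteq B$ for which $N\cup e$ is not silent.*

*Proof.* Let $N$ be maximal among the envelopes that contain $M$ and avoid $B$. By (1),

$$\sum_{S\subseteq B}(-1)^{|S|}s(N\cup S)=\sum_{N'\supseteq N,\ N'\cap B=\emptyset}c(N')=c(N)\ne0.$$

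If some $b$ belonged to no such $e$, adding $b$ to $S$ would never change $s(N\cup S)$. The left side would then cancel. ∎

For $a\in M$ and $b\in F(A)\setminus M$, let $S_{a,b}$ be the set of tests $P\subseteq F(A)$ that separate $a$ from $b$. Apply Claim 1 with $B=\{b\}$. Locality gives a test $P\subseteq N$ with $P\cup\{b\}$ not silent. Hence:

$(*)$ For each $b\notin M$, a single test lies in $S_{a,b}$ for all $a\in M$.

The sets $S_{a,b}$ are therefore nonempty. They are traces of a fixed semialgebraic family, so their VC-dimension is bounded in terms of $q$. Take $g$ from (T3), and let $\ell$ exceed the size of every conflict matching. Choose $p$ large in terms of $g,k,\ell$, and take the corresponding $d$.

If $d$ tests meet every $S_{a,b}$, we are done. Otherwise (T3) gives $p$ pairs $(a_j,b_j)$ such that no test separates $g$ of them. We construct a conflict matching of size $\ell$.

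By $(*)$, each $b$ occurs in fewer than $g$ pairs. Keep at least $p/g$ pairs with distinct $b_j$, and apply Claim 1 to the set $B$ of these $b_j$. The minimal sets $e$ have size at most $k$ and cover $B$. They therefore contain a sunflower with $p'\ge2$ petals, where $p'$ tends to infinity with $p$.

The core $e_0$ is a proper subset of a minimal set, so $N\cup e_0$ is silent. Extend it to a maximal silent set $U\subseteq F(A)$. This set contains every $a_j$ and misses an element of each petal. For $p'$ indices $j$ we thus have $b_j\notin U$. By maximality, each has a set $W_j\subseteq U$ with $|W_j|<k$ such that $W_j\cup\{b_j\}$ is not silent.

Draw $\ell$ of these indices independently and uniformly. Call a draw *bad* if its pair is separated by a test made of facts from the sets $W_j\cup\{a_j,b_j\}$ of the other draws. Given the other draws, at most $g(\ell(k+1)+1)^{k-1}$ values are bad. For large $p'$, some outcome has no bad draw. Fix one.

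Take a union that chooses $\{b_j\}$ or $W_j$ for each draw, and suppose that it is not silent. Replace the chosen $b_j$ by $a_j$, one at a time. By locality and the absence of bad draws, the union remains non-silent at each step. The final union lies in $U$, a contradiction. So the pairs $(\{b_j\},W_j)$ form a conflict matching of size $\ell$, contrary to the choice of $\ell$. ∎

### A.2 Proof of Lemma 6

Each row of $D$ imposes a definable constraint on its nulls, and $Z_M(D)$ is the total weight of the solutions. By simplicity, we may replace all constraints by unary and binary ones, and we intersect constraints with the same scope.

*Satisfiability.* To eliminate a variable $x$, first remove from its list $L$ every value that has no partner in some constraint. The relation $\exists x\,(L(x)\wedge\bigwedge_yR_{xy}(x,y))$ is definable. Its binary projections are

$$\exists x\,\big(L(x)\wedge R_{xy}(x,y)\wedge R_{xz}(x,z)\big).$$

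By simplicity, its unary and binary projections can replace the constraints on $x$. This decides satisfiability in polynomial time. By fixing values, we can also compute the projections $A_i$ and $R_{ij}$ of the solution set.

*Counting.* Assume there is a solution. Call variables $i,j$ *adjacent* if $R_{ij}\ne A_i\times A_j$. With one variable, add the weights. If the adjacency graph is disconnected, the solution set is a product, and we recurse on the components.

Otherwise form a graph $G$ on the pairs $(i,a)$ with $a\in A_i$. Join $(i,a)$ to $(j,b)$ when $i,j$ are adjacent and $(a,b)\in R_{ij}$. Every solution lies in one component of $G$. We recurse on these components and add the results.

We show next that $G$ is disconnected. Every recursive step then properly partitions the variable-value pairs, so there are only polynomially many steps.

Let $E,E'$ be definable equivalence relations on the same set. Any two of their classes $C,C'$ are nested or disjoint. Indeed, suppose $a\in C\setminus C'$, $b\in C\cap C'$ and $c\in C'\setminus C$. The relation

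$$\exists y\in\{a,b,c\}\ \big(E(x,y)\wedge E'(y,z)\big)$$

contains $(a,a)$, $(a,b)$ and $(c,b)$, but not $(c,a)$. This violates rectangularity.

Consequently $E\cup E'=E\circ E'$ is a definable equivalence, and each of its classes is a class of $E$ or of $E'$. Call an equivalence *proper* if it has at least two classes. For adjacent $i,j$, rectangularity makes "having a common $R_{ij}$-partner" a proper definable equivalence on $A_i$. Hence $A_i$ has a coarsest proper definable equivalence $E_i$.

For adjacent $i,j$, all partners of a value in $A_i$ lie in one $E_j$-class. Pulling $E_j$ back along $R_{ij}$ therefore gives a definable equivalence on $A_i$ with as many classes as $E_j$. It refines $E_i$. By symmetry the numbers of classes agree, so it equals $E_i$.

Thus $R_{ij}$ induces a bijection between the classes of $E_i$ and those of $E_j$. For any solution $u$, the set $\{(i,a):a\mathrel{E_i}u_i\}$ is a nonempty proper union of components of $G$. ∎

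### A.3 Proof of Theorem 8

Each test is a Boolean combination of boundedly many linear inequalities on the tested fact. Their linear parts come from a finite set $\Lambda$ of integer forms that depends only on $q$. By Lemma 5, after enlarging $d$, the relations of every envelope are Boolean combinations of at most $d$ half-spaces in total. These have the form $\lambda<t$ or $\lambda\le t$, with $\lambda\in\Lambda$. Let the integer $\Gamma\ge1$ bound the sum of the absolute coefficients of each form.

**Step 1: passing to a grid.** Let the nulls be $1,\dots,n$. Measure values in units of $1/L$, where $L$ is $L'$ times a common denominator of the input values. Constants, point masses and interval endpoints are now at integers.

Put $\xi_i=(8\Gamma)^{-i}$. For null $i$, replace each uniform component on $[l,u]$ by the uniform distribution on the *grid values* $y+\xi_i$, for $y=l,\dots,u-1$.

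Couple the distributions by $x\mapsto\lfloor x\rfloor+\xi_i$, and condition on the mixture components. The rows instantiate polynomially many comparisons. A comparison can change sign only if it depends on a uniform null and its value is within $O(1)$ of zero. This has probability $O(1/L')$. Choosing $L'$ to be $2^m$ times a suitable polynomial makes the total error at most $2^{-m}$. It remains to solve the grid instance exactly.

Let $\mathcal C$ consist of all sums of at most $r$ terms $\beta a$, where $\beta$ is an integer with $|\beta|\le\Gamma$ and $a$ is a constant or the location of a point mass. This is a polynomial-size set of integers. Applying $\lambda\in\Lambda$ to a valuated row gives

$$\sum_i\alpha_ix_i+c,\qquad |\alpha_i|\le\Gamma,\quad c\in\mathcal C.\tag{3}$$

The sum ranges over the nulls that have grid values, and at most $r$ coefficients are nonzero. By the choice of the $\xi_i$, the value of (3) modulo $1$ determines the vector $(\alpha_i)$.

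**Step 2: mixed differences vanish.** The *step* $y$ of null $i$ is the pair of values $y+\xi_i$ and $y+1+\xi_i$. Steps $y,y'$ of different nulls *collide* if

$$|\alpha y+c-\alpha'y'-c'|\le4\Gamma$$

for some $c,c'\in\mathcal C$ and nonzero integers $\alpha,\alpha'\in[-\Gamma,\Gamma]$.

**Claim 2.** *There is a constant $j_0$, depending only on $q$, with the following property. Give pairwise non-colliding steps $y_i$ to a set $J$ of more than $j_0$ nulls. Fix every other null at a point mass or a grid value. For $\sigma\in\{0,1\}^J$, let $v_\sigma$ give each $i\in J$ the value $y_i+\sigma_i+\xi_i$. Then*

$$\sum_\sigma(-1)^{|\sigma|}s(v_\sigma(D))=0.$$

*Proof.* Let $A$ contain all values involved. By (1), it suffices to find, for each envelope $M\subseteq F(A)$, an $i\in J$ such that changing $\sigma_i$ never changes whether a row lands in $M$.

We first extend $M$ to all real facts. For finite $A'\supseteq A$, uniqueness in (1) shows that $c(M)$ is the sum of the coefficients of the sets $M'\subseteq F(A')$ with $M'\cap F(A)=M$. So some envelope $M_{A'}$ restricts to $M$. Take an ultrafilter on the finite sets $A'$ that contains $\{A':A'\supseteq A''\}$ for each finite $A''$. Let $M^*$ be the pointwise limit of the $M_{A'}$ along it.

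There are finitely many choices of forms and Boolean functions, and a limit of downward-closed subsets of $\mathbb R$ is downward closed. Hence $M^*$ is again described by at most $d$ half-spaces with forms in $\Lambda$. It restricts to $M$. Moreover, any row with two variables and otherwise constant entries defines a rectangular relation in $M^*$. A violation would involve only four facts, and so would occur in some $M_{A'}$.

Consider a boundary $\lambda=t$ of one of these half-spaces. All facts of the databases $v_\sigma(D)$ that lie on it have the same vector $(\alpha_i)$ in (3). Call a null *tight* if it has a nonzero coefficient in such a vector. At most $dr$ nulls are tight, and each takes at most two values as $\sigma$ varies.

Call $i\in J$ *close* if

$$|\alpha y_i+c+z-t|\le2\Gamma$$

for some boundary value $t$, some $c\in\mathcal C$, some nonzero integer $\alpha\in[-\Gamma,\Gamma]$, and some integer combination $z$ of values of tight nulls with coefficients in $[-\Gamma,\Gamma]$. There are boundedly many pairs $(t,z)$. Each makes at most one null close, because the steps do not collide. For a suitable $j_0$, some $i\in J$ is therefore neither tight nor close.

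Fix a row containing $i$, and fix $\sigma$ outside $i$. In this row, freeze the tight nulls and the nulls at point masses. Regard the remaining nulls as real variables. Membership in $M^*$ defines a Boolean combination $R$ of half-spaces in these variables.

The two choices of $\sigma_i$ give points $p_0,p_1$ that differ only in $x_i$. Neither lies on a boundary hyperplane, since no variable is tight. No hyperplane involving only $x_i$ separates them, since $i$ is not close.

Suppose that exactly one of them is in $R$. Translate the segment between them slightly, so that it crosses distinct hyperplanes at distinct points. Membership changes at one of these crossings. Near that point, and off the hyperplane, $R$ agrees with a half-space whose inequality involves $x_i$ and another variable $x'$. Some small axis-parallel rectangle in the $(x_i,x')$-plane then has exactly three corners in $R$. This contradicts rectangularity. ∎

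**Step 3: expanding the distribution.** Process the nulls in order, maintaining a set of selected steps. For null $i$, cut the grid of each uniform component into maximal runs that contain no step colliding with a selected one. Write $\delta_y$ for the unit mass at $y+\xi_i$. For a run $a,\dots,b$,

$$\sum_{y=a}^b\delta_y=(b-a+1)\,\delta_a+\sum_{y=a}^{b-1}(b-y)(\delta_{y+1}-\delta_y).$$

The distribution of null $i$ is thus a *coarse part*, supported on its point masses and the left ends of runs, plus a weighted sum of differences along steps. Branch on these summands, selecting the step whenever a difference is chosen.

This expands the probability of silence into terms indexed by a set $J$ and pairwise non-colliding steps $\bar y\in\mathbb Z^J$. By Claim 2, all terms with $|J|>j_0$ vanish. In the other terms, every coarse part has polynomial-size support.

Such a term is a weighted count of silent valuations, with finite supports and signed weights. Proposition 7 computes these counts too. Add a parameter $\tau$ to all weights, evaluate at $n+1$ large values of $\tau$ after normalizing, and interpolate at $\tau=0$.

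**Step 4: summing the terms.** Fix $J$ with $|J|\le j_0$, and fix the residues of $\bar y$ modulo $\Gamma!$. There are polynomially many choices.

The steps that collide with a selected step $y'$ form polynomially many intervals of bounded length. Their ends are roundings of $(\alpha'y'+c'-c\pm4\Gamma)/\alpha$, and so are affine in $\bar y$ on this residue class. Hence all ends of runs, and all $y_i$ and $y_i+1$, belong to a polynomial-size list of affine functions of $\bar y$. Include the ends of the collision intervals in this list.

Form a hyperplane arrangement in $\mathbb R^J$ that fixes the order of these functions. Let it also fix the sign of every comparison of $q$ on the corresponding grid values, the constants and the point masses. The dimension is bounded, so the faces can be listed in polynomial time. We restrict them to the bounded range of $\bar y$.

On each face, the description of the runs is fixed, and so is the set of choices of support points that give silent valuations. Every weight is affine in $\bar y$. The term is therefore a polynomial in $\bar y$ of degree at most $n$.

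To find this polynomial, choose one point of the residue class in the face, if there is one, and keep the support points it determines. Vary only the weights, according to their affine formulas, over an interpolation grid of $(n+1)^{|J|}$ arguments. Each evaluation is a signed count as in Step 3. Finally, sum the polynomial over the points of the residue class in the face by (T4). Adding over all faces, residues and sets $J$ solves the grid instance exactly. ∎

## B Proofs of Section 6

### B.1 Proof of Proposition 9

Let $M\subseteq F(A)$ be an envelope that is not simple. The order of $A$ and the signs of all comparisons on $A$ form a rational linear system. We may therefore take $A$ and the finite endpoints of $\bar a$ to be rational. For databases with constants and supports in $A$, (1) gives

$$c(M)Z_M(D)=\sum_{M\subseteq K\subseteq F(A)}(-1)^{|K\setminus M|}\,P\big(v(D)\cup K\text{ is silent}\big).$$

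So $Z_M$ can be computed with a constant number of oracle calls. After normalization, this lets us count the satisfying assignments of conjunctive queries over $M$ with arbitrary nonnegative rational unary weights.

We find such a query, with two distinguished variables restricted to two values each, whose matrix $H$ of weighted counts has at least three positive entries and nonzero determinant. If rectangularity fails, the four pairs that witness the failure give $H$ directly.

Otherwise some definable relation omits a tuple $\bar u$ although its binary projections contain those of $\bar u$. Project onto a minimal set of coordinates on which $\bar u$ is still omitted. This set has at least three elements. Fix all but three of them to their values in $\bar u$. The resulting relation omits a triple $(u_1,u_2,u_3)$, but contains

$$(u_1',u_2,u_3),\qquad(u_1,u_2',u_3),\qquad(u_1,u_2,u_3')$$

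for some $u_i'\ne u_i$. Restrict coordinate $i$ to $\{u_i,u_i'\}$. Sum out the third coordinate, with weight $t>0$ on $u_3$ and weight $1$ on $u_3'$.

Then $H(u_1,u_2)$ is a positive constant, $H(u_1',u_2)$ and $H(u_1,u_2')$ have degree exactly one in $t$, and $H(u_1',u_2')$ has degree at most one. The determinant has degree two, so it is nonzero for some rational $t>0$.

In both cases $HH^{\mathsf T}$ satisfies (T1). Replace each edge of an input graph by two copies of the query that share their second distinguished variable. The weighted count is the sum in (T1). ∎

### B.2 Proof of Theorem 10

**Step 1: a homogeneous sequence.** Take arbitrarily large conflict matchings. By pigeonhole, assume that all pairs $(B_j,W_j)$ have the same format, and that all the interval tuples have the same kinds of endpoints. List the entries of pair $j$ as a tuple in $\mathbb R^h$, called *block $j$*.

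By Ramsey's theorem, pass to subsequences on which the sign of each comparison of $q$, applied to entries of blocks, depends only on their places within the blocks and on the order type of the block indices. There are finitely many such tables of signs, so one table is realized at every length.

For length $n$, this table is a system of polynomially many linear equations and strict inequalities in the entries and the endpoints of $\bar a$. Linear programming finds a rational realization in polynomial time.

We may now work formally. An entry of a *formal fact* is a pair $(t,j)$, with *index* $t\in\mathbb Q$ and place $j\le h$. A finite set of formal facts is silent if its realization is. This depends only on the order type of its indices, and it is local. Distinct formal entries may have equal values, which will not matter.

**Step 2: a context that removes interaction.** Fix a large constant $n_1$ and disjoint open intervals $I_1<\dots<I_{n_1}$ of $\mathbb Q$. A *piece* is a set of formal facts with indices in $\{1,\dots,n_1\}$. There are finitely many pieces. A *copy* of a piece replaces each of its indices $i$ by one point of $I_i$.

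Let $K$ be a finite set of formal facts whose indices avoid the intervals. A family $\mathcal F$ of pieces is *free* if $K$ remains silent after adding any finite collection of copies of members of $\mathcal F$ with pairwise disjoint index sets.

Start with $K=\emptyset$ and $\mathcal F=\{B_i,W_i:i\le n_1\}$. This family is free by the definition of a conflict matching. Consider each other piece $P$ in turn, and add it to $\mathcal F$ if the family remains free.

If it does not, take a non-silent collection with as few copies of $P$ as possible. It has at least one such copy, $P^*$. Move all the other copies in the collection into $K$. Shrink the intervals so that they avoid the indices of $K$ and still contain those of $P^*$. By minimality, $\mathcal F$ remains free. By order invariance, every copy of $P$ is now non-silent together with $K$, and this persists in later rounds.

At the end, $\mathcal F$ is free and

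$$P\in\mathcal F\iff K\text{ together with one (equivalently, any) copy of }P\text{ is silent}.\tag{4}$$

In particular, membership in $\mathcal F$ is determined by subsets of size at most $k$.

Apply Ramsey's theorem again. If $n_1$ was large enough, there are $n_0$ indices on which membership in $\mathcal F$ depends only on order type. Here $n_0$ is any prescribed constant. We choose it to accommodate the constructions below, whose sizes depend only on $k$ and $r$. Call a set of formal facts with at most $n_0$ indices *good* if its order-preserving placement on these indices belongs to $\mathcal F$.

**Step 3: a bad tree of rigid facts.** A formal fact $f'$ *refines* $f$ if $f$ arises from $f'$, up to order isomorphism, by merging runs of consecutive indices. A good fact is *rigid* if no refinement with more indices is good. Since a fact has at most $r$ indices, every good fact has a rigid refinement.

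A set of formal facts is a *forest* if the incidence graph between its facts and their indices has no cycle.

**Claim 3.** *Some forest of at most $k$ rigid facts is not good.*

*Proof.* Suppose otherwise. Let $E=B_0\cup W_0$ be a conflicting pair placed at index $0$. Each of its facts is good, but $E$ is not silent. We build a good set $N$ that forces all facts of $E$.

For each $e\in E$, fix a rigid refinement $e^*$. For every pair of positions $u,v$ of $e$, possibly equal, add order-isomorphic images of $e^*$ to $N$ as follows.

- If $u$ and $v$ have the same index in $e^*$, add one image with that index at $0$ and all other indices fresh.
- Otherwise, say that the index of $u$ is the smaller one. Put $x_0=y_k=0$. Choose fresh negative $x_1,\dots,x_k$ and fresh positive $y_0,\dots,y_{k-1}$. For each edge $xy$ of the path $x_0,y_0,x_1,y_1,\dots,x_k,y_k$, add an image with the index of $u$ at $x$, the index of $v$ at $y$, and all other indices fresh. This is possible because $x<y$.

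These constructions share only the index $0$. Every cycle in the incidence graph of $N$ therefore uses all $2k+1$ facts of one path. Any $k$ facts of $N$ form a forest and are good by assumption. By locality, $N$ is good.

Realize $K$ together with a copy of $N$. Extend this set to a maximal silent set $M$ over the values of the blocks involved. Then $M$ is an envelope, and hence simple.

Let $e\in E$ have relation symbol $R$. The projection of $R^M$ onto distinct positions $u,v$ is rectangular. It contains the corresponding pair of entries of $e$, either directly or by repeated use of rectangularity along the path. The second condition of simplicity now gives $e\in M$. A unary $e$ belongs to $N$ already. Thus $M$ contains the realization of $E$, which is not silent. This is a contradiction. ∎

Let $T$ be an inclusion-minimal forest as in Claim 3. It has at least two facts. It is connected, since by freeness a union of good sets with disjoint indices is good.

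Delete the indices of degree one from its incidence tree. The remaining tree has two leaves $f$ and $g$, and these are facts. So $f$ shares exactly one index $\alpha$ with the rest of $T$, and $g$ shares exactly one index $\beta$. Possibly $\alpha=\beta$.

Call the other indices of $f$ and $g$ *private*, and all remaining indices of $T$ *central*. Put $C=T\setminus\{f,g\}$. By minimality, $C$, $C\cup\{f\}$ and $C\cup\{g\}$ are good.

**Step 4: the reduction.** Let $G$ be a 3-regular bipartite graph with $n$ vertices. Compute a proper edge colouring with colours $1,2,3$. Give each vertex an additional pendant edge of colour $4$.

Among the $n_0$ homogeneous intervals, assign one to each private index of $T$, and four consecutive ones, one per colour, to each central index. Respect the order of the indices of $T$. The database has the following rows.

- It contains $K$.
- For each edge, choose fresh points for all central indices in the intervals of that edge's colour. Insert the resulting copy of $C$.
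- For each left vertex, choose fresh points for the private indices of $f$. Insert $f$ with each entry $(\alpha,j)$ replaced by a fresh null. This null chooses one of the four incident edges and takes entry $j$ of that edge's $\alpha$-block.
- For each right vertex, do the same with $g$ and $\beta$.

At each vertex, one null chooses the colours with weights $1,1,1,t$, and the others use weights $1,1,1,1$. Normalize the weights, adding the probabilities of choices that happen to have equal values. The construction uses $O(n)$ blocks, so Step 1 realizes it, together with $\bar a$, in polynomial time.

Suppose that the nulls of some vertex choose different edges. Its row is then a copy of a refinement of $f$ or $g$ with more indices. By rigidity and (4), the database is not silent.

Suppose instead that every vertex chooses a single edge. Apart from $K$, the database is then a union of copies of $C$, $C\cup\{f\}$, $C\cup\{g\}$ and $T$. There is one copy per edge, and their index sets are disjoint. By freeness and (4), the database is silent exactly when no edge is chosen by both its endpoints.

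The doubly chosen edges always form a matching of $G$. By inclusion-exclusion, the probability of silence is a known normalizing factor times

$$\sum_{\mu\text{ a matching of }G}(-1)^{|\mu|}(3+t)^{\,n-2|\mu|}.$$

Oracle calls for $t=1,\dots,n+1$ determine this polynomial. Its value at $t=-3$ is $(-1)^{n/2}$ times the number of perfect matchings of $G$. The theorem follows from (T2). ∎

## C Proofs of Section 7

### C.1 Proof of Proposition 11

*Upper bound.* Values at most $2$ are irrelevant. The other input values lie in $O(\log N)$ bands $(2^{2^i},2^{2^{i+1}}]$. Facts $R(x)$ and $S(y)$ satisfy the query in exactly two cases: they lie in one band and $x<y$, or $y$ lies in the next band and $y<x^2$.

Silence therefore depends only on a *record* that gives, for each band and relation, the smallest interval containing its values, possibly empty. There are $N^{O(\log N)}$ records. The probability that the actual record is componentwise contained in a given one is a product over the nulls, once the constants have been checked. Solving the resulting triangular system gives the distribution of the record in time $N^{O(\log N)}$.

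*Lower bound.* Take a 3-CNF formula with $\kappa^2$ variables, divided into $\kappa$ equal groups, and put $b=2^\kappa$. Use $2\kappa$ windows $z_i+\{1,\dots,b\}$, where $z_1=b+2$ and $z_{i+1}=(z_i+b)^2$. Their elements have $2^{O(\kappa)}$ bits.

A database on these values is silent exactly when each window has a threshold $t\in\{1,\dots,b\}$ such that all its $S$-offsets are at most $t$ and all its $R$-offsets are at least $t$. An $R$-row with a fresh null on a finite list therefore expresses a disjunction of conditions $t\le u$. Likewise, an $S$-row expresses a disjunction of conditions $t\ge u$.

Give each group two thresholds $t,t'$. Enforce $t+t'=b+1$ by the clauses

$$(t\le u\ \vee\ t'\le b-u),\qquad(t\ge u+1\ \vee\ t'\ge b+1-u),\qquad 1\le u<b.$$

Let $t$ encode the assignment to the group. The condition $t\ne u$ is now equivalent to $t\le u-1\vee t'\le b-u$, where an impossible disjunct is dropped. One $R$-row thus excludes any given assignment to at most three groups. Exclude all those that falsify a clause.

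The input has length $2^{O(\kappa)}$, and silence has positive probability exactly when the formula is satisfiable. A polynomial-time algorithm would solve 3-SAT on $n$ variables in time $2^{O(\sqrt n)}$. If instead the problem were #P-hard, the upper bound would solve 3-SAT in quasipolynomial time. Both conclusions contradict the Exponential Time Hypothesis. ∎

### C.2 Proof of Theorem 12

The proofs of Lemmas 5 and 6 and Proposition 7 use only locality, efficient evaluation of $q$, and the finite VC-dimension of semialgebraic families. They hold unchanged for polynomial expressions.

The hardness proofs use linearity in two places. Proposition 9 uses it to make $A$ and $\bar a$ rational, and on the real RAM these can be supplied as constantly many reals. Step 1 of Theorem 10 uses it to construct $O(n)$ homogeneous blocks and the endpoints of $\bar a$. Ramsey's theorem still gives their existence. They depend only on $n$, so they can be supplied as the list of reals in the statement. ∎
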